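\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\Od}{\mathrm{O}(d)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dist}{dist}

\title{The Worst-Case Approximation Ratio of Second-Order Optimality\\ in Orthogonal Joint Diagonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
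\maketitle

\begin{abstract}
Li and Wang apply an inexact Riemannian cubic regularization algorithm to joint diagonalization, with the guarantee that it finds an approximately second-order optimal point. We determine what fraction of the optimal value second-order optimality secures on the orthogonal group $\Od$. For arbitrary symmetric data the worst ratio is $(2+o(1))/d$, which a random orthogonal matrix also achieves in expectation. Our main result is that the ratio remains $\Theta(1/d)$ when the matrices commute exactly. The examples are explicit, although the constant is very large, and the poor point is a nondegenerate local minimizer at which every summand has zero gradient. For $n$ commuting matrices whose joint eigenvalue vectors have mean length at least a small fixed fraction of their root mean square length, the ratio is $\Theta(1/\min\{n,d\})$. As an application, the algorithm is trapped from an open set of initial points, for every gradient sample size, provided its Hessian estimates are accurate enough along the steps.
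\end{abstract}

\noindent\textbf{Keywords:} joint diagonalization; orthogonal group; second-order optimality; approximation ratio; inexact adaptive cubic regularization

\section{Introduction}

This paper concerns the joint diagonalization (JD) problem
\begin{equation}\label{jd}
\min_{U\in\Od} f(U)=\frac1n\sum_{i=1}^n f_i(U),\qquad f_i(U):=-\|\diag(U^TC_iU)\|_F^2,
\end{equation}
where $C_1,\dots,C_n$ are real symmetric matrices of order $d$. The problem arises in blind source separation. In the noiseless model the matrices commute, and the sources are recovered from a common eigenbasis. Problem \eqref{jd} is a standard application of Riemannian second-order methods \cite{Theis,Kasai}, whose general complexity theory is developed in \cite{BAC,ABBC}. In particular, Li and Wang \cite{LW} bound by $\mathcal O(\max\{\varepsilon_g^{-2},\varepsilon_H^{-3}\})$ the number of iterations that a cubic regularization algorithm with inexact gradient and Hessian needs to reach $(\varepsilon_g,\varepsilon_H)$-optimality. They apply it to JD on the Stiefel manifold, and all their experiments are in the square case \eqref{jd}. We ask how far this guarantee can be improved to a statement about the value of the point returned.

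There are reasons to hope for a strong answer when the data commute. In the experiments of \cite{KCL} on random commuting families, the Jacobi method reached a joint diagonalizer in every run. For the family $C_i=e_ie_i^T$, problem \eqref{jd} maximizes the entrywise $\ell_4$ norm. Zhai et al.\ \cite{Zhai} conjectured that all its local optima are global, and this is now known; see \cite{Jin} and the references there. A vector-wise cost for commuting pairs also has only global local minimizers \cite[Proposition 2.2]{LLY}. On the other hand, general convergence theorems such as those in \cite{ULC} give stationarity only. He and Kressner \cite{HK} noted that no convergence result for the existing optimization methods guaranteed a global minimizer. Plane rotations can stagnate, as an example of Voevodin discussed in \cite{BBM} shows, but such stagnation does not make the Hessian positive semidefinite. We have not found the worst-case quality of second-order critical points in the literature.

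We measure the quality of $U$ by $f(U)/\min f\in[0,1]$ and prove the following.
\begin{enumerate}
\item[(i)] Over all symmetric data, the worst ratio of a second-order critical point is $(2+o(1))/d$. This part is elementary. Its example uses two families of matrices that do not commute with each other.
\item[(ii)] Exact commutativity improves the worst ratio by at most a constant factor. For every large $d$ there is a commuting family with a nondegenerate local minimizer of ratio at most $K/d$, where $K$ is an absolute constant (Theorem \ref{main}). This is the main result.
\item[(iii)] For $n$ commuting matrices, every second-order critical point has ratio at least $\beta/(1+\sqrt n)^2$, whatever $d$ is. Here $\beta\in(0,1]$ is the balance of the joint eigenvalues (Definition \ref{ratio}). Over families whose balance is at least a small fixed constant, the worst ratio is $\Theta(1/\min\{n,d\})$.
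\end{enumerate}
Thus, in the worst case, the guarantee of \cite{LW} is worth at most a constant factor more than a random guess, even for noiseless data and zero tolerances. Our constant is $K=2^{138}$, so (ii) and the upper bound in (iii) determine orders of growth and say nothing about practical sizes. They also limit only the optimality criterion and local methods. Commuting instances themselves can be solved by diagonalizing one random linear combination \cite[Theorem 2]{HK}.

Section 2 collects the derivatives of $f$ and a character sum estimate. Section 3 proves the guarantees and constructs the examples. Section 4 applies the examples to the algorithm of \cite{LW}.

\section{Notation and Preliminaries}

We write $\ip XY=\tr(X^TY)$, $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $[A,X]=AX-XA$. The diagonal part of $A$ is $\diag(A)$. The group $\Od$ carries the Frobenius metric, as in \cite{LW}. Its tangent vectors at $U$ are $UX$ with $X$ skew-symmetric, and its geodesics are $Ue^{tX}$; see \cite{AMS}. Set
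\[
F(U):=-nf(U),\qquad \Sigma:=\sum_i\|C_i\|^2 .
\]
We assume $\Sigma>0$. Then $0<\max F\le\Sigma$, and $\max F=\Sigma$ for commuting data.

\begin{definition}[second-order optimality]
A point $U$ is \emph{$(\varepsilon_g,\varepsilon_H)$-optimal} if $\|\grad f(U)\|\le\varepsilon_g$ and $\lambda_{\min}(\Hess f(U))\ge-\varepsilon_H$. It is \emph{second-order critical} if it is $(0,0)$-optimal. It is a \emph{nondegenerate local minimizer} if, in addition, $\Hess f(U)$ is positive definite.
\end{definition}

\begin{definition}[balance and worst-case ratios]\label{ratio}
The \emph{balance} of a family is
\[
\frac{\Lambda^2}{d\,\Sigma}\in(0,1],\qquad\text{where }\Lambda:=\tr\Big[\Big(\sum_iC_i^2\Big)^{1/2}\Big].
\]
Let $\varrho(d)$ be the infimum of $F(U)/\max F$ over all families of order $d$ and all their second-order critical points $U$. Let $\varrho_{\rm c}(d)$ be the same infimum over commuting families, and $\varrho_\beta(n,d)$ the infimum over commuting families of $n$ matrices with balance at least $\beta$.
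\end{definition}

\begin{remark}
(i) If a commuting family has joint eigenvalue vectors $\lambda_1,\dots,\lambda_d\in\R^n$, then $\Lambda=\sum_j\|\lambda_j\|$ and $\Sigma=\sum_j\|\lambda_j\|^2$. The balance is $1$ exactly when these vectors have equal lengths.

(ii) On a Stiefel manifold with $r<d$ columns, no positive ratio holds even for $n=1$. Let $C_1$ be diagonal with $r$ entries $-\epsilon$ followed by $d-r$ entries $1$. Near $(e_1,\dots,e_r)$ we have $-\epsilon I\preceq U^TC_1U\preceq0$. That point is therefore a local minimizer with $F=r\epsilon^2$, while $\max F\ge1$. This is why we treat the square case.
\end{remark}

Given $U$, put $A_i:=U^TC_iU$ and $D_i:=\diag(A_i)$. Let $a_{jk}\in\R^n$ list the $(j,k)$ entries of $A_1,\dots,A_n$, and let $\mu_j:=a_{jj}$. For any $X\in\R^{d\times d}$ define
\[
q(X):=\sum_i\ip{[D_i,X]}{[A_i,X]},\qquad p(X):=\sum_i\|\diag[A_i,X]\|^2,\qquad h:=q-p .
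\]
Finally, set
\[
\Gamma:=\sum_i[D_i,A_i],\qquad M_j:=\sum_i\big(D_i-(A_i)_{jj}I\big)\big(A_i-(A_i)_{jj}I\big).
\]

\begin{lemma}\label{deriv}
We have $\grad f_i(U)=2U[D_i,A_i]$, and hence $\grad f(U)=\frac2nU\Gamma$. For skew-symmetric $X$, we have $\Hess f(U)(UX,UX)=\frac2nh(X)$. If $X=e_jy^T-ye_j^T$ with $y\perp e_j$, then
\begin{equation}\label{ranktwo}
h(X)=2y^TM_jy-4\sum_i(e_j^TA_iy)^2-4\sum_{k\ne j}y_k^2\|a_{jk}\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Expand $e^{-tX}A_ie^{tX}=A_i+t[A_i,X]+\frac{t^2}2[[A_i,X],X]+\mathcal O(t^3)$. For symmetric $B$,
\[
\ip{D_i}{[B,X]}=-\ip{[D_i,B]}{X}=-\ip{[D_i,X]}{B}.
\]
Taking $B=A_i$ gives the gradient, and taking $B=[A_i,X]$ gives the Hessian.

For \eqref{ranktwo}, consider one matrix $A$ with diagonal part $D$. Subtracting a multiple of $I$ changes neither side, so assume $A_{jj}=0$. Then $De_j=0$, and
\[
[D,X]=-Dye_j^T-e_jy^TD,\qquad [A,X]e_j=-Ay-(y^TAe_j)e_j .
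\]
Since $[A,X]$ is symmetric, $\ip{[D,X]}{[A,X]}=2y^TDAy$. Moreover $[A,X]_{kk}=2(AX)_{kk}$, which is $2A_{jk}y_k$ for $k\ne j$ and $-2e_j^TAy$ for $k=j$.
\end{proof}

We use Weil's bound for rational functions in the following form; see \cite[Theorem 2]{MM}.

\begin{lemma}\label{weil}
Let $Q$ be a power of $2$ and $\psi$ a nontrivial additive character of $\FF_Q$. Suppose that the poles of $g\in\FF_Q(x)$ on the projective line are $k\ge1$ points of $\FF_Q$, of odd orders $m_1,\dots,m_k$. Then, summing over the remaining points of $\FF_Q$,
\[
\Big|\sum_x\psi(g(x))\Big|\le(m_1+\dots+m_k+k-2)\sqrt Q+1 .
\]
\end{lemma}

\section{Approximation ratio of second-order optimality}

We begin with two guarantees. The first says that a second-order critical point is no worse than average. It is a continuous instance of Grover's averaging argument for local search \cite{Grover}, applied to plane rotations.

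\begin{lemma}\label{average}
The mean of $F$ under the Haar measure is $\overline F=\big(2\Sigma+\sum_i(\tr C_i)^2\big)/(d+2)$. Every $(\varepsilon_g,\varepsilon_H)$-optimal point satisfies
\[
F(U)\ge\overline F-\frac{nd}4\varepsilon_H .
\]
\end{lemma}

\begin{proof}
A uniformly random unit vector $u$ satisfies $\mathbb E(u^TCu)^2=(2\|C\|^2+(\tr C)^2)/(d(d+2))$, which gives $\overline F$. Taking $y=e_k$ in \eqref{ranktwo} yields
\[
2\|\mu_j-\mu_k\|^2-8\|a_{jk}\|^2\ge-n\varepsilon_H .
\]
Summing over ordered pairs $j\ne k$, we get
\[
4dF(U)-4\sum_i(\tr C_i)^2-8(\Sigma-F(U))\ge-nd(d-1)\varepsilon_H .
\]
Division by $4(d+2)$ finishes the proof.
\end{proof}

For commuting data we can use directions adapted to the common eigenvectors, and the ratio no longer depends on $d$. Rank-two directions also serve as escape directions for the $\ell_4$ problem in \cite{Jin}.

\begin{lemma}\label{dimfree}
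If the data commute and have balance $\beta$, then every $(\varepsilon_g,\varepsilon_H)$-optimal point satisfies
\[
F(U)\ge\frac{\beta\,\Sigma}{(1+\sqrt n)^2}-\frac n4\big(\sqrt d\,\varepsilon_g+d\,\varepsilon_H\big).
\]
\end{lemma}

\begin{proof}
Write $F=F(U)$. Let $W_i:=A_i(\sum_lA_l^2)^{-1/2}$, where the inverse is the Moore--Penrose inverse. These matrices are symmetric and commute with every $A_l$. They satisfy $\sum_iW_i^2\preceq I$ and $\sum_i\tr(A_iW_i)=\Lambda$. Put
\[
y_{ij}:=W_ie_j-(W_i)_{jj}e_j,\qquad z_{ij}:=e_j^TA_iy_{ij},\qquad w_{jk}:=\sum_i(W_i)_{jk}^2 .
\]
The matrix $(w_{jk})$ is symmetric with row sums at most $1$. In particular, $\sum_{i,j}\|y_{ij}\|^2\le d$.

Since $e_j^TM_j=0$ and $M_je_j=\Gamma e_j$,
\begin{equation}\label{split}
y_{ij}^TM_jy_{ij}=(W_iM_jW_i)_{jj}-(W_i)_{jj}\ip{W_ie_j}{\Gamma e_j}.
\end{equation}
The absolute values of the last terms sum to at most $\sum_j\|\Gamma e_j\|\le\frac n2\sqrt d\,\varepsilon_g$. Expanding $M_j$ in the first terms gives
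\[
\sum_{i,j}(W_iM_jW_i)_{jj}
=\sum_{i,l}\big(\tr(D_lA_lW_i^2)-\tr(D_lW_iA_lW_i)\big)+\sum_{j,k}w_{jk}\ip{\mu_j}{\mu_j-\mu_k}.
\]
The first sum vanishes because $W_i$ commutes with $A_l$. The second is at most $2F$.

Now apply \eqref{ranktwo} to each $y_{ij}$. Its left side is at least $-n\varepsilon_H\|y_{ij}\|^2$, and its right side is at most $2y_{ij}^TM_jy_{ij}-4z_{ij}^2$. Summing and using \eqref{split}, we obtain
\[
\sum_{i,j}z_{ij}^2\le F':=F+\frac n4\big(\sqrt d\,\varepsilon_g+d\,\varepsilon_H\big).
\]
On the other hand, $\sum_{i,j}z_{ij}=\Lambda-\sum_{i,j}(A_i)_{jj}(W_i)_{jj}\ge\Lambda-\sqrt{dF}$. The Cauchy--Schwarz inequality gives $\Lambda\le\sqrt{dF}+\sqrt{ndF'}\le(1+\sqrt n)\sqrt{dF'}$, which is the claim.
\end{proof}

We turn to the examples. From now on the data are written in the basis of the point under study. Thus $U=I$, and $q,p,h$ refer to this point. All our families satisfy
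\begin{equation}\label{comm}
D_iA_i=A_iD_i\succeq0\quad\text{for every }i .
\end{equation}
By Lemma \ref{deriv}, this makes $I$ a critical point of every $f_i$.

The construction combines two commuting families. The first has a nondegenerate local minimizer, but its ratio is only of order $d^{-1/2}$. The second has a critical point with ratio of order $1/d$, at which we know only that $q$ is positive definite on skew-symmetric matrices. Copies of one fixed family of the first kind are then used to shrink the term $p$ of the second, while retaining its term $q$ and commutativity.

\begin{lemma}\label{contraction}
Let $A$ be symmetric with $\|A\|_2\le1$, and suppose that $D=\diag(A)$ has entries in $\{0,\pm1\}$. Then $DA=AD=D^2$. For every square matrix $X$,
\begin{equation}\label{qexp}
\ip{[D,X]}{[A,X]}=\|DX\|^2+\|XD\|^2-\ip{DX}{XA}-\ip{XD}{AX},
\end{equation}
and this number lies between $0$ and $2\|DX\|^2+2\|XD\|^2$.
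\end{lemma}

\begin{proof}
If $A_{jj}=\pm1$, then $Ae_j=\pm e_j$. Hence $AD=D^2=DA$, and \eqref{qexp} follows by expansion. Since $D^3=D$, we have $|\ip{DX}{XA}|=|\ip{DX}{D^2XA}|\le\|DX\|^2$. Likewise $|\ip{XD}{AX}|\le\|XD\|^2$.
\end{proof}

Both families come from partitions into affine subspaces, objects studied in finite geometry \cite{BFIK}. Let $\GG$ be a finite vector space over $\FF_2$, partitioned into affine subspaces $E=x_E+V_E$ of a common size $\ell\ge2$. We call them cells, and put
\[
S:=\bigcup_EV_E\setminus\{0\}.
\]
For each cell $E$ and character $\chi:V_E\to\{\pm1\}$, let $u_{E,\chi}\in\R^{\GG}$ equal $\ell^{-1/2}\chi(x+x_E)$ on $E$ and zero elsewhere. These vectors are the columns of an orthogonal matrix $\Omega$. The translations $(\tau_bu)(x):=u(x+b)$ are commuting symmetric orthogonal operators. The \emph{family of the partition} is
\[
A_b:=\Omega^T\tau_b\,\Omega\qquad(b\in S).
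\]
Its Hessian is controlled by two conditions.

\medskip
\noindent\textbf{(B1)} $|S\cap(s+V_E)|\le\kappa$ for every cell $E$ and every $s\notin V_E$.

\smallskip
\noindent\textbf{(B2)} For every $s\in\GG$, the symmetric matrix $T_s(E,E'):=|(E+s)\cap E'|/\ell$ satisfies $T_s\succeq-\theta I$.

\begin{lemma}\label{partition}
Each $A_b$ satisfies the hypotheses of Lemma \ref{contraction}, and $\sum_{b\in S}D_b^2=(\ell-1)I$. Under (B1) and (B2), every skew-symmetric $X$ satisfies
\begin{equation}\label{qp}
q(X)\ge\ell(1-\theta)\|X\|^2,\qquad p(X)\le2\kappa(1+\theta)\|X\|^2 .
\end{equation}
Moreover, for every index $k$ and vector $z$,
\begin{equation}\label{frame}
\sum_{b\in S}\ip{(A_b-D_b)e_k}{z}^2\le\kappa\|z\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
If $b\in V_E$, then $\tau_bu_{E,\chi}=\chi(b)u_{E,\chi}$. Otherwise $\tau_bu_{E,\chi}$ is a unit vector supported on $E+b$, which is disjoint from $E$. The diagonal entry of $A_b$ at $(E,\chi)$ is therefore $\chi(b)$ in the first case and $0$ in the second. This proves the first two assertions. It also proves \eqref{frame}, because distinct translates of $E$ are disjoint, and each translate other than $E$ arises from at most $\kappa$ elements of $S$.

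Put $\widehat X:=\Omega X\Omega^T$ and $\phi_s(x):=\widehat X(x,x+s)$. Then
\[
\tau_s\phi_s=-\phi_s,\qquad\sum_s\|\phi_s\|^2=\|X\|^2 .
\]
Let $\overline\phi_s(E)$ be the mean of $\phi_s$ on $E$, and let $\Pi$ be the orthogonal projection that replaces a function by its mean on each cell.

We first compute $q$. We have $\Omega D_b\Omega^T=\tau_b\pi_b$, where $\pi_b$ multiplies by the indicator of the union of the cells with $b\in V_E$. Since $X$ is skew-symmetric, the right side of \eqref{qexp} equals
\[
2\|D_bX\|^2-2\ip{D_bX}{XA_b}=2\ip{\pi_b\widehat X}{\widehat X-\tau_b\widehat X\tau_b}.
\]
Summing over $b\in S$ gives
\begin{equation}\label{qformula}
q(X)=2\sum_s\sum_E\sum_{x\in E}\sum_{b\in V_E}\phi_s(x)\big(\phi_s(x)-\phi_s(x+b)\big)
=2\ell\sum_s\big(\|\phi_s\|^2-\|\Pi\phi_s\|^2\big).
\end{equation}

Next, the diagonal entry of $[A_b,X]$ at $(E,\chi)$ is
\[
-2u_{E,\chi}^T\widehat X\tau_bu_{E,\chi}=-2\sum_{w\in V_E}\chi(w)\,\overline\phi_{b+w}(E).
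\]
If $s\in V_E$, then $\overline\phi_s(E)=0$ because $\tau_s\phi_s=-\phi_s$. Orthogonality of characters and (B1) now give
\begin{equation}\label{pformula}
p(X)=4\sum_s\sum_E|S\cap(s+V_E)|\,\ell\,\overline\phi_s(E)^2\le4\kappa\sum_s\|\Pi\phi_s\|^2 .
\end{equation}

Finally, let $g=\Pi\phi_s$. The matrix of $\Pi\tau_s\Pi$ in the basis of normalized cell indicators is $T_s$. By (B2), $\|g-\tau_sg\|^2\le2(1+\theta)\|g\|^2$. Hence
\[
\|g\|^2=\ip{\phi_s}{g}=\tfrac12\ip{\phi_s}{g-\tau_sg}\le\sqrt{\tfrac{1+\theta}2}\,\|\phi_s\|\,\|g\| .
\]
Thus $\|\Pi\phi_s\|^2\le\frac{1+\theta}2\|\phi_s\|^2$. Inserting this in \eqref{qformula} and \eqref{pformula} proves \eqref{qp}.
\end{proof}

The first family uses the power map $x\mapsto x^5$, one of Gold's maps \cite{Gold}. The description of its difference maps by a trace condition is standard; compare \cite{BF}. A related partition, built from the Klein quadric, appears in \cite{BFIK}.

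\begin{lemma}\label{gold}
Let $Q=4^N$ with $N\ge11$ odd. There is a partition of $\GG=\FF_Q^2$ with $\ell=Q$ and $|S|=Q(Q-1)/4$ such that $S$ spans $\GG$ and
\[
h(X)\ge\frac Q8\|X\|^2\quad\text{for every skew-symmetric }X .
\]
In particular, for this family of order $d=Q^2$, the point $I$ is a nondegenerate local minimizer with $F(I)/\max F=4/\sqrt d$.
\end{lemma}

\begin{proof}
Let $\Tr$ be the trace from $\FF_Q$ to $\FF_4$. Since $N$ is odd, $\Tr1=1$ and $5\nmid Q-1$. The latter means that $x\mapsto x^5$ permutes $\FF_Q$. Define the symmetric biadditive map
\[
\omega(a,x):=a^4x+ax^4=(a+x)^5+a^5+x^5 .
\]
We have $\omega(a,au)=a^5(u+u^4)$. The map $u\mapsto u+u^4$ has kernel $\FF_4$ and image $\ker\Tr$. Consequently, for $a\ne0$,
\begin{equation}\label{count}
\#\{x:\omega(a,x)=z\}=\begin{cases}4,&\Tr(z/a^5)=0,\\0,&\text{otherwise.}\end{cases}
\end{equation}
Take the cells
\[
E_x:=\{(a,\,x^5+\omega(a,x)):a\in\FF_Q\}\qquad(x\in\FF_Q).
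\]
They partition $\GG$, because the second coordinate equals $(a+x)^5+a^5$ and is a bijective function of $x$. Their directions are $V_x=\{(a,\omega(a,x)):a\in\FF_Q\}$. By \eqref{count},
\[
S=\{(a,z):a\ne0,\ \Tr(z/a^5)=0\}.
\]
This set has the stated size. It contains all $(a,0)$ with $a\ne0$, and every $z$ occurs as a second coordinate, so it spans $\GG$.

Every coset of $V_x$ other than $V_x$ has the form $(0,\xi)+V_x$ with $\xi\ne0$. Its point with first coordinate $a\ne0$ lies in $S$ exactly when $\Tr(\xi/a^5)=0$. There are $Q/4-1$ such $a$, so (B1) holds with $\kappa=Q/4$.

For (B2), fix $s=(e,\xi)$ and put $\lambda(y):=\omega(e,y)+\xi$. Translate by $s$ the point of $E_x$ with first coordinate $a$. The result lies in $E_y$ exactly when $x^5+\omega(a,x)+\xi=y^5+\omega(a+e,y)$, or equivalently
\[
\omega(a+y,\,x+y)=(x+y)^5+\lambda(y).
\]
If $\lambda(y)=0$, then $E_y+s=E_y$. Thus $T_s$ is the direct sum of an identity matrix and its restriction to $J:=\{y:\lambda(y)\ne0\}$, and that restriction has zero diagonal.

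Let $\psi$ be the canonical additive character of $\FF_Q$. The sum $\sum_{c\in\FF_4}\psi(cz)$ is $4$ if $\Tr z=0$, and is $0$ otherwise. By \eqref{count}, on $J\times J$ we have
\[
T_s=\frac1Q\sum_{c\in\FF_4}\psi(c)\,T^{(c)},\qquad
T^{(c)}(x,y):=\begin{cases}\psi\big(c\lambda(y)/(x+y)^5\big),&x\ne y,\\0,&x=y.\end{cases}
\]
Clearly $T^{(0)}\succeq-I$. For $c\ne0$, let the row index $x$ range over all of $\FF_Q$, which cannot decrease the spectral norm. Each column has squared norm $Q-1$. The inner product of distinct columns $y,y'\in J$ is
\[
\sum_{x\ne y,y'}\psi\Big(\frac{c\lambda(y)}{(x+y)^5}+\frac{c\lambda(y')}{(x+y')^5}\Big).
\]
The rational function has two poles of order $5$, so Lemma \ref{weil} bounds the absolute value of the sum by $10\sqrt Q+1$. Gershgorin's theorem, applied to the Gram matrix, gives $\|T^{(c)}\|_2^2\le11Q^{3/2}$. Since $Q\ge2^{22}$,
\[
T_s\succeq-\big(Q^{-1}+3\sqrt{11}\,Q^{-1/4}\big)I\succeq-\tfrac14I .
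\]
Now \eqref{qp} gives $h(X)\ge(\frac34Q-\frac58Q)\|X\|^2$. Finally, $F(I)=(Q-1)d$ and $\max F=|S|d$.
\end{proof}

The second family has cells of bounded size, which makes its ratio of order $1/d$.

\begin{lemma}\label{small}
Let $m=4\cdot8^L$ with $L\ge1$. There is a partition of a space with $m$ points that has $\ell=4$ and $|S|=3m/4$, and satisfies (B1) with $\kappa=3$. Its family satisfies $q(X)\ge\frac13\|X\|^2$ for every skew-symmetric $X$.
\end{lemma}

\begin{proof}
Let $\zeta\in\FF_8$ satisfy $\zeta^3=\zeta+1$. Then $\mathbb A:=\{0,\zeta,\zeta^2,\zeta^4\}$ is an additive subgroup that does not contain $1$. Partition $\GG=\mathbb A\times\FF_8^L$ into the cells
\[
E_y:=\{(a,(1+a)y):a\in\mathbb A\}\qquad(y\in\FF_8^L).
\]
Their directions are $\{(a,ay):a\in\mathbb A\}$. Hence $S=(\mathbb A\setminus\{0\})\times\FF_8^L$, and each coset of a direction has three points in $S$.

For $s=(e,\xi)$, the matrix $T_s$ is the average of the permutation matrices of the four maps
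\[
y\longmapsto\frac{(1+a)y+\xi}{1+a+e}\qquad(a\in\mathbb A).
\]
If $e\ne0$, each map is affine with multiplier in $\FF_8\setminus\{0,1\}$, and so has order $7$. The symmetric part of its permutation matrix has eigenvalues at least $-\cos(\pi/7)>-\frac{11}{12}$.

If $e=0$, the maps are translations by $\xi/(1+a)$. For $a\ne0$ the numbers $1/(1+a)$ are $\zeta^4,\zeta,\zeta^2$, whose sum is zero. The corresponding three matrices are commuting symmetric involutions with product $I$. Their sum has eigenvalues in $\{3,-1\}$, so $T_s\succeq-\frac12I$.

Thus (B2) holds with $\theta=\frac{11}{12}$, and \eqref{qp} gives the claim.
\end{proof}

To combine the families we need an identity for a block matrix $X=(X_{kl})$. Let $A'$ equal a symmetric matrix $A$ in the $k$th diagonal block and vanish elsewhere. Let $D'$ and $D$ be their diagonal parts. Block multiplication gives
\begin{equation}\label{block}
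\begin{aligned}
\ip{[D',X]}{[A',X]}&=\ip{[D,X_{kk}]}{[A,X_{kk}]}+\sum_{l\ne k}\big(\ip{DX_{kl}}{AX_{kl}}+\ip{X_{lk}D}{X_{lk}A}\big),\\
\|\diag[A',X]\|&=\|\diag[A,X_{kk}]\| .
\end{aligned}
\end{equation}
For the rest of the section, fix $Q:=4^{11}$ and $d_0:=Q^2=2^{44}$.

\begin{lemma}\label{lift}
Let $m=4\cdot8^L$ with $L\ge1$. There is a commuting family of fewer than $d_0m$ symmetric matrices of order $d_0m$ that satisfies \eqref{comm} and has the following properties.
\begin{enumerate}
\item[(a)] $q(X)\ge0$ for every square matrix $X$.
\item[(b)] $h(X)\ge\frac17\|X\|^2$ for every skew-symmetric $X$.
\item[(c)] $F(I)<4d_0^2m$ and $\Sigma\ge\frac34m^2$, and the balance is at least $3/(4d_0^3)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\{A_b\}_{b\in S_0}$ be the family of Lemma \ref{gold}, with diagonal parts $D_b$ and forms $q_A,h_A$. Let $\{B_c\}_{c\in S_1}$ be the family of Lemma \ref{small}, with diagonal parts $\Delta_c$ and form $q_B$.

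For the first partition, let $v:=\Omega^T\mathbf 1/\sqrt{d_0}$ and $P:=vv^T$. Then $v$ is a unit vector with $A_bv=v$ for all $b$. Its entry at $(E,\chi)$ is $Q^{-1/2}$ if $\chi$ is trivial, and is $0$ otherwise. On $\R^{d_0}\otimes\R^m$, take the matrices
\begin{align}
&3\,(I-A_b)\otimes e_ke_k^T&&(b\in S_0,\ 1\le k\le m),\label{typeone}\\
&P\otimes B_c+(I-P)\otimes\Delta_c&&(c\in S_1).\label{typetwo}
\end{align}
There are $m|S_0|+\frac34m<d_0m$ of them. Each of the two groups is commuting. The groups commute with each other because $(I-A_b)P=P(I-A_b)=0$ and $\Delta_c$ is diagonal. We use subscripts $1$ and $2$ for their contributions to $q,p,h$.

\emph{The first group.} The matrices $I-D_b$ and $I-A_b$ commute and are positive semidefinite, so \eqref{comm} holds. Since $D_bA_b=D_b^2\succeq D_b$,
\[
M:=\sum_b(I-D_b)(I-A_b)\succeq\sum_b(I-A_b)\succeq2(I-P).
\]
The last inequality holds because $S_0$ spans the group, so each nontrivial character equals $-1$ somewhere on $S_0$. Write $X=\sum_{k,l}X_{kl}\otimes e_ke_l^T$. By \eqref{block},
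\begin{equation}\label{qone}
\tfrac19q_1(X)=\sum_kq_A(X_{kk})+\sum_{k\ne l}\big(\tr(X_{kl}^TMX_{kl})+\tr(X_{kl}MX_{kl}^T)\big).
\end{equation}
The same identity holds with $h_1,h_A$ in place of $q_1,q_A$. Lemma \ref{contraction} gives $q_A\ge0$, and hence $q_1\ge0$ on all matrices.

Now let $X$ be skew-symmetric. Put $Y_{kl}:=v^TX_{kl}v$ and $Z:=X-P\otimes Y$. Then $Y$ is skew-symmetric, $Z_{kk}=X_{kk}$, and $\|X\|^2=\|Y\|^2+\|Z\|^2$. Also,
\[
\|Z_{kl}\|^2=\|X_{kl}-PX_{kl}P\|^2\le\|(I-P)X_{kl}\|^2+\|X_{kl}(I-P)\|^2 .
\]
Using $M\succeq2(I-P)$ and $h_A(X_{kk})\ge2\|X_{kk}\|^2$ in the version of \eqref{qone} for $h_1$, we get
\begin{equation}\label{hone}
h_1(X)\ge18\|Z\|^2 .
\end{equation}

\emph{The second group.} Each matrix \eqref{typetwo} has spectral norm at most $1$ and diagonal part $I\otimes\Delta_c$. Lemma \ref{contraction} therefore gives \eqref{comm}. Since $\sum_c\Delta_c^2=3I$, it also gives $0\le q_2(\cdot)\le12\|\cdot\|^2$ on all matrices. This proves (a).

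The commutators of $I\otimes\Delta_c$ and of the matrix \eqref{typetwo} with $P\otimes Y$ are $P\otimes[\Delta_c,Y]$ and $P\otimes[B_c,Y]$. Thus $q_2(P\otimes Y)=q_B(Y)\ge\frac13\|Y\|^2$. As $q_2$ is a positive semidefinite quadratic form, $q_2(P\otimes Y)\le2q_2(X)+2q_2(Z)$. Hence
\begin{equation}\label{qtwo}
q_2(X)\ge\tfrac16\|Y\|^2-12\|Z\|^2 .
\end{equation}
Only the off-diagonal parts $P\otimes(B_c-\Delta_c)$ contribute to $p_2$. Therefore
\begin{equation}\label{ptwo}
p_2(X)=4\sum_{j,k}v_j^2\sum_c\big\langle v\otimes(B_c-\Delta_c)e_k,\ X(e_j\otimes e_k)\big\rangle^2\le\frac{12}Q\|X\|^2 ,
\end{equation}
where we used $v_j^2\le1/Q$ and \eqref{frame} with $\kappa=3$. Combining \eqref{hone}, \eqref{qtwo} and \eqref{ptwo} yields
\[
h(X)\ge6\|Z\|^2+\tfrac16\|Y\|^2-\tfrac{12}Q\|X\|^2\ge\tfrac17\|X\|^2 ,
\]
which is (b).

\emph{The values.} Since $\tr D_b=\tr A_b=0$, we have
\begin{align*}
F(I)&=9md_0(|S_0|+Q-1)+3md_0<4d_0^2m,\\
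\Sigma&=18md_0|S_0|+\tfrac34m^2+3m(d_0-1).
\end{align*}
As $m\ge32$, it follows that $\frac34m^2\le\Sigma\le d_0^2m^2$. The sum of the squares of all the matrices dominates $\frac34m\,P\otimes I$, so $\Lambda\ge m\sqrt{3m/4}$. This gives the bound on the balance.
\end{proof}

The last lemma lets us pass to other orders.

\begin{lemma}\label{pad}
Let $\{A_i\}$ have order $d'$, satisfy \eqref{comm}, and have $h\ge0$ on skew-symmetric matrices.
\begin{enumerate}
\item[(a)] The family $\{A_i\oplus0\}$ of any order $d>d'$ has the same two properties. Suppose that $h$ was positive definite on skew-symmetric matrices. Then this remains true if we also adjoin $0\oplus\Delta$, where $\Delta$ is diagonal with distinct nonzero entries.
\item[(b)] If $q\ge0$ on all square matrices, then $\{A_i\otimes I_t\}$ has the same two properties for every $t\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition \eqref{comm} is clearly preserved. In (a), formula \eqref{block} shows that the new form is
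\[
h(X_{11})+2\sum_i\tr(X_{12}^TD_iA_iX_{12}).
\]
The additional matrix contributes $2\|X_{12}\Delta\|^2+\|[\Delta,X_{22}]\|^2$, which is positive unless $X_{12}=0$ and $X_{22}=0$. In (b), the new form is $\sum_kh(X_{kk})+\sum_{k\ne l}q(X_{kl})$.
\end{proof}

The main theorem follows from the last two lemmas.

\begin{theorem}[poor local minimizers for commuting data]\label{main}
Let $K:=2^{138}$. For every $d\ge K$ there is a family of at most $d$ commuting symmetric matrices of order $d$ such that:
\begin{enumerate}
\item[(a)] $I$ is a nondegenerate local minimizer of \eqref{jd};
\item[(b)] $\grad f_i(I)=0$ for every $i$;
\item[(c)] $F(I)\le\dfrac Kd\max F\le K\,\overline F$;
\item[(d)] the common eigenbasis is unique up to order and signs.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the largest $m=4\cdot8^L$ with $d_0m\le d$, so that $m>d/(8d_0)$. Start from the family of Lemma \ref{lift}. If $d_0m<d$, enlarge it by Lemma \ref{pad}(a), with $\Delta$ so small that $F(I)<4d_0^2m$ still holds. The resulting family commutes, and Lemma \ref{deriv} gives (a) and (b). Moreover,
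\begin{equation}\label{final}
\frac{F(I)}{\max F}\le\frac{16d_0^2}{3m}\le\frac{128d_0^3}{3d}\le\frac Kd .
\end{equation}
By Lemma \ref{average}, $\overline F\ge2\Sigma/(d+2)\ge\Sigma/d$, which completes (c). If a common eigenspace had dimension at least two, some nonzero skew-symmetric $X$ would commute with all the matrices. Then $h(X)=0$, contrary to (a). This proves (d).
\end{proof}

Together with the two guarantees, the examples determine the ratios of Definition \ref{ratio}.

\begin{corollary}\label{ratios}
With $K=2^{138}$, the following hold.
\begin{enumerate}
\item[(i)] $\varrho(d)=(2+o(1))/d$ as $d\to\infty$.
\item[(ii)] $\dfrac2{d+2}\le\varrho_{\rm c}(d)\le\dfrac Kd$ for every $d\ge2$.
\item[(iii)] $\dfrac\beta{4\min\{n,d\}}\le\varrho_\beta(n,d)\le\dfrac K{\min\{n,d\}}$ for all $n\ge1$, $d\ge2$ and $0<\beta\le1/K$.
\end{enumerate}
\end{corollary}

\begin{proof}
All the lower bounds follow from Lemmas \ref{average} and \ref{dimfree} with zero tolerances. The upper bounds in (ii) and (iii) are trivial when they exceed $1$, as the family $C_i=I$ shows. Otherwise, the one in (ii) is Theorem \ref{main}.

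For (iii), take the largest $m=4\cdot8^L$ with $d_0m\le\min\{n,d\}$. Tensor the family of Lemma \ref{lift} with $I_t$, where $t=\lfloor d/(d_0m)\rfloor$. Border the result with zeros to reach order $d$, and add zero matrices to reach $n$ matrices. By Lemma \ref{pad}, $I$ is second-order critical. The ratio is unchanged, so \eqref{final} holds with $\min\{n,d\}$ in place of $d$. Since $d\le2td_0m$, the balance is at least $3/(8d_0^3)\ge1/K$.

For (i), recall that a Hadamard matrix of order $r+1$ exists for every prime $r\equiv3\pmod4$ \cite{Paley}. By the prime number theorem for arithmetic progressions, one exists of some order $d'\le d$ with $d'=(1-o(1))d$. Let $w_1,\dots,w_{d'}$ be its normalized columns, and take the matrices
\[
w_iw_i^T-I/d',\qquad\sqrt{2/d'}\;e_ie_i^T\qquad(1\le i\le d').
\]
They satisfy \eqref{comm}. The first group has zero diagonals. For skew-symmetric $X$, it contributes $-4\sum_{i,k}(w_i)_k^2(w_i^TXe_k)^2=-\frac4{d'}\|X\|^2$ to $h(X)$. The second group contributes $\frac4{d'}\|X\|^2$. Hence $I$ is second-order critical, with $F(I)=2$. At $U=(w_1,\dots,w_{d'})$, the first group alone gives $F(U)\ge d'-1$. Bordering with zeros by Lemma \ref{pad}(a) yields $\varrho(d)\le2/(d'-1)$.
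\end{proof}

\begin{remark}
We have not tried to minimize $K$. The smallest commuting example constructed here is that of Lemma \ref{gold}, with $d=2^{44}$ and ratio $2^{-20}$. We do not know the best constant in Corollary \ref{ratios}(ii), or whether a guarantee of order $1/n$ holds for commuting data without the balance assumption.
\end{remark}

\section{Application to inexact adaptive cubic regularization}

We recall the features of \cite[Algorithm 3.1]{LW} that we need. Let $R$ be a retraction on $\Od$, for instance the QR retraction used there. At the iterate $U_k$, the algorithm forms the model
\[
m_k(\eta)=\ip{G_k}{\eta}+\tfrac12\ip{H_k[\eta]}{\eta}+\tfrac13\sigma_k\|\eta\|^3,\qquad\sigma_k>0,
\]
from an inexact gradient $G_k$ and an inexact Hessian $H_k$. Unless it stops, it computes a step $\eta_k$ with $m_k(\eta_k)<0$; this follows from assumption (A4) of \cite{LW}. It moves to $R_{U_k}(\eta_k)$ if $f$ decreases by at least $\rho_{TH}|m_k(\eta_k)|$, where $\rho_{TH}\in(0,1)$. Otherwise it stays at $U_k$.

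One might expect sampling noise or a small $\sigma_k$ to carry the iterates away from a poor minimizer. The next result shows that neither does so here, as long as the Hessian is accurate along the step. Its proof adapts the usual capture argument for descent methods; see \cite[Chapter 4]{AMS}.

\begin{theorem}\label{trap}
Let the data be those of Theorem \ref{main}. There are $\delta>0$ and an open neighbourhood $\mathcal W$ of $I$, depending only on the data and on $R$, with the following property. Suppose that $U_0\in\mathcal W$ and that, at each iteration,
\begin{enumerate}
\item[(a)] $\|(H_k-\nabla^2(f\circ R_{U_k})(0))[\eta_k]\|\le\delta\|\eta_k\|$;
\item[(b)] either $\|G_k-\grad f(U_k)\|\le\delta$, or $G_k$ is the average of $\grad f_i(U_k)$ over an arbitrary nonempty sample.
\end{enumerate}
Then every iterate lies in $\mathcal W$ and satisfies $F(U_k)\le(K/d)\max F$.
\end{theorem}

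\begin{proof}
Let $\lambda:=\lambda_{\min}(\Hess f(I))>0$. Since $I$ is critical, $\nabla^2(f\circ R_I)(0)=\Hess f(I)$. Choose a small closed geodesic ball $\mathcal B$ about $I$ on which $\nabla^2(f\circ R_U)(0)\succeq\frac\lambda2\,\mathrm{Id}$, and on which $f(U)>f(I)$ for $U\ne I$. We require $\delta\le\lambda/4$.

By Theorem \ref{main}(b), there is $L_0$ with $\|\grad f_i(U)\|\le L_0\dist(U,I)$ for all $i$ and all $U\in\mathcal B$. If $U_k\in\mathcal B$, either alternative in (b) gives $\|G_k\|\le\delta+L_0\dist(U_k,I)$. By (a),
\[
0>m_k(\eta_k)\ge-\|G_k\|\,\|\eta_k\|+\tfrac\lambda8\|\eta_k\|^2 .
\]
Therefore, whatever $\sigma_k$ is,
\begin{equation}\label{step}
\|\eta_k\|\le\frac8\lambda\big(\delta+L_0\dist(U_k,I)\big).
\end{equation}

By continuity of $R$, we can choose $\delta$ and a radius $r$, smaller than that of $\mathcal B$, such that $R_U(\eta)\in\mathcal B$ whenever $\dist(U,I)<r$ and $\|\eta\|\le8(\delta+L_0r)/\lambda$. Set
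\[
f^+:=\min\{f(U):U\in\mathcal B,\ \dist(U,I)\ge r\}>f(I),\qquad
\mathcal W:=\{U:\dist(U,I)<r,\ f(U)<f^+\}.
\]
If $U_k\in\mathcal W$, then \eqref{step} puts the trial point in $\mathcal B$. If that point is accepted, its value is below $f^+$, so it lies in $\mathcal W$. By induction all iterates lie in $\mathcal W$. Finally, $F\le F(I)$ on $\mathcal W$, and Theorem \ref{main}(c) applies.
\end{proof}

\begin{remark}
The complexity theorem of \cite{LW} assumes that the gradient error $\delta_g$ and the directional Hessian error $\delta_H$ satisfy, among other conditions,
\[
\delta_H\le\tfrac19\varepsilon_H,\qquad
\delta_H\le\tfrac1{18}\Big(\sqrt{K_H^2+4\sigma_k\varepsilon_g}-K_H\Big),\qquad
\delta_g\le\frac{9\delta_H^2}{4\sigma_k},
\]
where $K_H$ bounds the model Hessians. The second inequality gives $\delta_H\le\frac19\sqrt{\sigma_k\varepsilon_g}$, and hence $\delta_g\le\varepsilon_g/36$. Theorem \ref{trap} therefore applies to every run covered by that theorem with $U_0\in\mathcal W$ and $\varepsilon_g,\varepsilon_H\le\delta$. For such runs, no further tightening of the tolerances raises the ratio above $K/d$.
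\end{remark}

\end{document}
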